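# Mesh-independent convergence of RASPEN in the energy norm for strongly monotone quasilinear problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ettaouchi, Giraud, Kruse and Tardieu bounded the error after a RASPEN step by the square of the previous error on the skeleton. Their bound holds in an unspecified neighborhood of the solution, with a constant that may depend on the mesh. We remove both restrictions for scalar equations $-\nabla\cdot q(x,\nabla u)=f$ in dimension $d\ge2$, when the flux is strongly monotone and has a bounded Lipschitz derivative. We use linear elements on sufficiently fine quasi-uniform meshes, with fixed subdomains and a fixed overlap. The weights may be Lipschitz, or Boolean on a Cartesian partition, in which case the $H^1$ norm is broken. If the domain and subdomains are convex, and the solution gradient and linearized coefficient are Hölder continuous, the quadratic bound holds on the whole finite element space with a mesh-independent constant. Without this regularity, a bound of some order greater than one holds. In both cases the convergence radius is bounded below independently of the mesh size $h$. In the regular case, the quadratic constant of Newton's method is of exact order $h^{-d/2}$ if the second derivative of the flux is continuous and nonzero somewhere along the solution.

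**Key-words:** Newton, nonlinear preconditioning, restricted additive Schwarz, mesh independence

## 1. Introduction

Newton's method converges quadratically near a regular root, but for a discretized partial differential equation the meaning of "near" can depend on the mesh. Uniform results in the energy norm are available when the derivative of the operator is locally Lipschitz in that norm, as for the semilinear problems of [6]. For equations that are nonlinear in the gradient this property generally fails, and the classical analysis requires the initial gradient to be accurate in the maximum norm [21].

Left nonlinear preconditioning replaces the discrete system by an equivalent one built from subdomain solves. It began with ASPIN [7], whose local convergence was studied in [1]. RASPEN [9] uses restricted corrections and the exact Jacobian, and SRASPEN [8] carries out the same iteration on the skeleton formed by the subdomain boundaries. Recent parallel two-level versions are described in [16]. Global monotone convergence is known for systems with a concave diagonal nonlinearity and an M-matrix structure [5]. In general, Newton's method preconditioned by Schwarz can cycle [18].

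The closest result to ours is due to Ettaouchi, Giraud, Kruse and Tardieu [11, Theorem 3.6]. Let $\Phi$ be the RASPEN map, $u^*$ the discrete solution and $\Pi_g$ the projection associated with the skeleton. Assuming $\Phi$ to be well defined and smooth enough, they obtain $\beta,r>0$ such that, for $u$ near $u^*$,

$$\|\Phi(u)-u^*\|\le\beta\,\|\Pi_g(u-u^*)\|^2\qquad\text{if }\|\Pi_g(u-u^*)\|<r. \tag{1.1}$$

The dependence of $\beta$ and $r$ on the mesh is not controlled. They also point out that their analysis does not decide whether $\beta$ is smaller than the constant $\beta'$ of unpreconditioned Newton.

In this work we settle these points, on fine meshes, for the strongly monotone problems and fixed decompositions of Section 2. Errors are measured in the $H^1$ norm, broken along the partition when the weights are Boolean.

- The RASPEN Jacobian is invertible at every point, with a uniformly bounded inverse.
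- Under the convexity and Hölder assumption (R), estimate (1.1) holds with $r=\infty$ and with $\beta$ independent of $h$. Without (R), the same is true with some exponent greater than one.
- RASPEN converges from a ball whose radius is independent of $h$. Under (R), its error is at most $2^{-2^k}$ after $k\ge1$ steps, even for Boolean Cartesian partitions with cross points.
- Under (R) and a nondegeneracy condition on the flux, $\beta'$ is of exact order $h^{-d/2}$, so that $\beta/\beta'=O(h^{d/2})$.

We are not aware of an earlier mesh-independent convergence radius for RASPEN applied to gradient nonlinearities.

The reason for the gain is that the Schwarz operator uses each local solution only away from the artificial boundary. As a result, an $L^2$ perturbation of the diffusion coefficient is enough to control it, whereas the stiffness operator requires an $L^\infty$ perturbation. This recalls the smoothing steps that close norm gaps in semismooth Newton methods [24]. Perturbing coefficients in $L^s$ by means of Meyers' estimate [19] is an idea used in [4]. Our auxiliary finite element estimates are variants of known ones [3, 10, 15, 22], and we prove them in the form needed here.

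Section 2 describes the problem and the method. Section 3 contains the convergence analysis, and Section 4 compares the result with Newton's method.

## 2. Nonlinear Schwarz Preconditioning

### 2.1. Model problem

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected Lipschitz polytope and let $f\in H^{-1}(\Omega)$. We consider

$$-\nabla\cdot q(x,\nabla\bar u)=f,\qquad \bar u\in H_0^1(\Omega).$$

The flux is measurable in $x$ and $C^1$ in $\xi$, with $q(\cdot,0)\in L^2$. Its derivative $A=\partial_\xi q$, which need not be symmetric, satisfies

$$A(x,\xi)\zeta\cdot\zeta\ge\lambda|\zeta|^2,\qquad |A(x,\xi)|\le\Lambda,\qquad |A(x,\xi)-A(x,\xi')|\le L|\xi-\xi'|, \tag{2.1}$$

with $\lambda>0$. A measurable matrix field obeying the first two bounds is called *elliptic*.

The mesh is conforming and simplicial. Each element $K$ has diameter at most $h$ and contains a ball of radius $c_0h$. Let $X_h$ be the space of continuous piecewise affine functions, $I_h$ the nodal interpolant, and $V=X_h\cap H_0^1(\Omega)$. The residual

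$$\langle F(u),\varphi\rangle=\int_\Omega q(x,\nabla u)\cdot\nabla\varphi-\langle f,\varphi\rangle,\qquad u,\varphi\in V,$$

is strongly monotone and has a unique root $u^*$.

If $\eta$ is Lipschitz on $K$, $x_K\in K$ and $v\in X_h$, interpolating $(\eta-\eta(x_K))v$ gives

$$|\nabla I_h(\eta v)-\eta(x_K)\nabla v|\le C\operatorname{Lip}_K(\eta)\max_K|v|. \tag{2.2}$$

We combine this with the inverse inequality $\max_K|v|\le C|K|^{-1/p}\|v\|_{L^p(K)}$ without further comment.

### 2.2. Subdomains and weights

Let $\Omega_1,\dots,\Omega_N\subset\Omega$ be fixed connected Lipschitz polytopes, each a union of elements. Let $V_i\subset V$ consist of the functions that vanish outside $\Omega_i$. Put $\Gamma_i=\partial\Omega_i\cap\Omega$. The skeleton is $\Gamma=\bigcup_i\Gamma_i$. For a fixed $\delta>0$, define

$$\omega_i^k=\{x\in\Omega_i:\operatorname{dist}(x,\Omega\setminus\Omega_i)>k\delta\}.$$

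The local corrections are combined through weights $\chi_i\in X_h$ with the following properties.

**(W1)** We have $\chi_i\ge0$, $\sum_i\chi_i=1$, and $\chi_i=0$ in $\Omega\setminus\omega_i^4$.

**(W2)** There is a fixed finite union $Z$ of affine subspaces of dimension $d-2$, possibly empty, with this property. For all $i,j$ there is $\chi_{ij}\in X_h$, equal to $\chi_j$ at the nodes of $\Gamma_i$, such that
$$0\le\chi_{ij}\le1,\qquad|\nabla\chi_{ij}|\le C_0\big(1+\operatorname{dist}(\cdot,Z)^{-1}\big).$$

The set $Z$ accounts for cross points. Uniformly Lipschitz weights satisfy (W2) with $Z=\emptyset$.

The Boolean weights of [11] are also admissible on Cartesian partitions. Cut a box $\Omega$ into boxes by axis-parallel hyperplanes, assign each node to one closed box containing it, and let $\chi_j$ be the nodal indicators. Enlarge the boxes by a fixed width $5\delta$, so that no new face lies in a cutting hyperplane. Then (W1) holds for $h<\delta$.

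To check (W2), let $Z$ be the union of the intersections of cutting hyperplanes with the hyperplanes that carry faces of $\Gamma$. Let $d_k(x)$, $k=0,1$, be the distance to the nodes of $\Gamma_i$ at which $\chi_j=k$. If one of these node sets is empty, take $\chi_{ij}$ constant. Otherwise, a segment joining the two sets meets a cutting hyperplane. This hyperplane is either perpendicular to a face of $\Gamma_i$ through the first endpoint, or at a fixed distance from that face. Hence

$$d_0+d_1\ge c\max\{h,\min(1,\operatorname{dist}(\cdot,Z))\},$$

and $\chi_{ij}=I_h\big(d_0/(d_0+d_1)\big)$ satisfies (W2). For strips, $Z=\emptyset$.

We always assume (2.1), (W1) and (W2). The following assumption is used only where it is mentioned.

**(R)** The sets $\Omega$ and $\Omega_i$ are convex. For some $\alpha\in(0,1)$, $\bar u\in C^{1,\alpha}(\overline\Omega)$ and $\bar a:=A(\cdot,\nabla\bar u)\in C^{0,\alpha}(\overline\Omega)$.

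Constants may depend on the fixed geometry, on $c_0,C_0,\lambda,\Lambda,L$, and under (R) on the Hölder data. They never depend on $h$, on the iterate, or on the choice of elliptic fields. We take $h\le h_0$, where $h_0>0$ depends on the same quantities and is reduced finitely many times.

### 2.3. The RASPEN iteration

For $u\in V$, strong monotonicity gives a unique $w_i\in u+V_i$ such that $F(w_i)$ vanishes on $V_i$. The preconditioned function and its Newton map are

$$\mathcal F(u)=u-\sum_iI_h(\chi_iw_i),\qquad \Phi(u)=u-d\mathcal F(u)^{-1}\mathcal F(u).$$

For Boolean weights these are formulas (2.14) and (2.15) of [11].

For an elliptic field $a$, let $H_i[a]v\in v+V_i$ be the discrete harmonic extension, defined by

$$\int_{\Omega_i}a\nabla H_i[a]v\cdot\nabla\varphi=0\qquad\forall\varphi\in V_i.$$

For a family $\mathbf a=(a_1,\dots,a_N)$ of elliptic fields, set

$$T[\mathbf a]v=\sum_iI_h(\chi_iH_i[a_i]v).$$

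Write $e=u-u^*$ and $e_i=w_i-u^*$, and introduce the tangent and secant coefficients

$$a_i=A(\cdot,\nabla w_i),\qquad \hat a_i=\int_0^1A(\cdot,\nabla u^*+t\nabla e_i)\,dt.$$

Subtracting the equations for $w_i$ and $u^*$ gives $e_i=H_i[\hat a_i]e$. The implicit function theorem gives $dw_i(u)=H_i[a_i]$. Therefore

$$\mathcal F(u)=(I-T[\hat{\mathbf a}])e,\qquad d\mathcal F(u)=I-T[\mathbf a]. \tag{2.3}$$

Whenever the Jacobian is invertible, it follows that

$$(I-T[\mathbf a])(\Phi(u)-u^*)=(T[\hat{\mathbf a}]-T[\mathbf a])e. \tag{2.4}$$

The right-hand side and the operator $T[\mathbf a]$ depend on $u$ only through its values on $\Gamma$. The same is thus true of $\Phi(u)$, as already shown in [11].

## 3. Convergence Analysis

By (2.4), we need a uniform bound on $(I-T[\mathbf a])^{-1}$ and a continuity estimate for $T$ with respect to the coefficients. We first specify the norms.

Let $\|\cdot\|$ be the norm of $H^1(\Omega)$. Boolean weights create jumps in the iterates, so we measure volume errors by

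$$\|v\|_\chi=\min\Big\{\max_i\|v_i\|:\ v=\sum_iI_h(\chi_iv_i),\ v_i\in V\Big\}.$$

We have $c\|v\|_{L^2}\le\|v\|_\chi\le\|v\|$. By (2.2), $\|v\|_\chi$ controls the $H^1$ norm on any union of elements where the weights are uniformly Lipschitz. It is therefore uniformly equivalent to $\|v\|$ for Lipschitz weights, and it is a broken $H^1$ norm for Boolean ones.

Skeleton errors are measured by the trace seminorms

$$|v|_p=\max_i\ \min_{y\in v+V_i}\|y\|_{W^{1,p}(\Omega_i)},\qquad 1\le p\le2.$$

Let $\Pi_g$ be the $H^1$-orthogonal projection whose kernel consists of the functions vanishing on $\Gamma$. Then $|v|_2\le\|\Pi_gv\|$.

**Lemma 3.1.** *For $1\le p<2$ we have $|v|_p\le C(2-p)^{-1}\|v\|_\chi$. If $Z=\emptyset$, then $|v|_2\le C\|v\|_\chi$.*

*Proof.* Let $v=\sum_jI_h(\chi_jv_j)$. The function $y=\sum_jI_h(\chi_{ij}v_j)$ agrees with $v$ on $\partial\Omega_i$. By (2.2),

$$\|y\|_{W^{1,p}(\Omega_i)}\le C\sum_j\big(\|v_j\|_{W^{1,p}}+\|v_j\nabla\chi_{ij}\|_{L^p}\big).$$

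This suffices when $Z=\emptyset$. Otherwise, extend $v_j$ by zero and use Hardy's inequality in the planes orthogonal to each subspace $Z_0$ of $Z$:

$$\|v_j/\operatorname{dist}(\cdot,Z_0)\|_{L^p}\le\frac p{2-p}\|\nabla v_j\|_{L^p}.\qquad\square$$

### 3.1. Estimates on a subdomain

In this subsection $D$ is $\Omega$ or some $\Omega_i$, and $V(D)$ is $V$ or $V_i$ accordingly. For an open ball $B_r$, put $[g]_r=r^{-d/2}\|g\|_{L^2(D\cap B_r)}$. A prime denotes the conjugate exponent.

Given an elliptic $a$ and a vector field $G$, we call $v\in X_h$ a *local solution* in a ball $B$ if $v=0$ on $B\cap\partial D$ and

$$\int_D(a\nabla v-G)\cdot\nabla\varphi=0 \tag{3.1}$$

for all $\varphi\in V(D)$ supported in $B$.

**Lemma 3.2.** *There is $p_0\in(1,2)$ for which the following statements hold.*

*(a) A local solution in $B_{2r}$ satisfies $[\nabla v]_r\le C(r^{-1}[v]_{2r}+[G]_{2r})$.*

*(b) It also satisfies*
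$$\|v\|_{H^1(D\cap B_r)}\le C_r\big(\|v\|_{L^1(D\cap B_{2r})}+\|G\|_{L^2(D\cap B_{2r})}\big).$$
*If $G=0$, the same bound holds for $\|\nabla v\|_{L^{p_0'}(D\cap B_r)}$.*

*(c) If $v\in V(D)$ satisfies (3.1) for all $\varphi\in V(D)$, then $\|\nabla v\|_{L^p(D)}\le C\|G\|_{L^p(D)}$ for $p_0\le p\le p_0'$.*

*Proof.* We start with (a). If $r<2h$, every element $K$ meeting $B_r$ contains a ball of radius $cr$ lying in $B_{2r}$. Since $v$ is affine on $K$, we get $r^d|\nabla v|_K|^2\le Cr^{-2}\|v\|^2_{L^2(K\cap B_{2r})}$, and we sum over $K$.

If $r\ge2h$, take a cutoff $\eta$ equal to one on $B_r$ and to zero outside $B_{3r/2}$. Test with $\varphi=I_h(\eta^2v)$. With $\eta_K=\max_K\eta$, formula (2.2) gives

$$\nabla\varphi=\eta_K^2\nabla v+O\big(\eta_Kr^{-1}\max_K|v|\big)\quad\text{on }K.$$

Ellipticity and Young's inequality yield (a).

From now on, extend $v|_D$ and $G$ by zero. For the first bound in (b), let $Y$ be the bracket on its right-hand side. Combining (a) with the interpolation of $L^2$ between $H^1$ and $L^1$, we obtain

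$$t^{1+d/2}\|\nabla v\|_{L^2(B_t(x))}\le\epsilon\,t^{1+d/2}\|\nabla v\|_{L^2(B_{2t}(x))}+C_{\epsilon,r}Y$$

whenever $B_{2t}(x)\subset B_{2r}$. Let $S<\infty$ be the supremum of the left-hand side over these balls. Cover $B_t(x)$ by boundedly many balls of radius $t/4$ centered in it. Their doubles are admissible in the supremum, so $S\le C\epsilon S+C_{\epsilon,r}Y$. Choosing $\epsilon$ small bounds $\nabla v$, and interpolation then bounds $v$.

Next, let $v$ be a local solution in a ball $B$, let $B_{4t}\subset B$, and put $s=2d/(d+2)$. If $B_{2t}\subset D$, apply (a) to $v$ minus its mean. Otherwise $v$ vanishes on a fixed fraction of $B_{4t}$, and we apply (a) to $v$. In both cases the Sobolev–Poincaré inequality gives

$$[\nabla v]_t\le Ct^{-d/s}\|\nabla v\|_{L^s(B_{4t})}+C[G]_{4t}.$$

By Gehring's lemma [12, Chapter V], such inequalities imply, for some $m>2$ depending only on $C$ and $d$, that

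$$\|\nabla v\|_{L^m(\frac12B)}\le C_B\big(\|\nabla v\|_{L^2(B)}+\|G\|_{L^m(B)}\big).$$

Set $p_0=m'$. A covering argument completes (b). Taking $\frac12B\supset D$ and using the energy estimate proves (c) for $p=m$. The adjoint of $G\mapsto\nabla v$ is the same map for $a^T$, so duality and interpolation give the rest of (c). $\square$

We record two consequences. Subtracting the minimizer in the definition of $|v|_p$ and using (c) gives

$$\|H_i[a]v\|_{W^{1,p}(\Omega_i)}\le C|v|_p,\qquad p_0\le p\le2. \tag{3.2}$$

Now fix Lipschitz functions $0\le\eta_i\le1$, equal to one on $\omega_i^4$ and to zero in $\Omega\setminus\omega_i^3$. Suppose that $z\in V$ satisfies (3.1) on $\Omega_i$ for all $\varphi\in V_i$. Then $z$ is a local solution in $B_\delta(x)$ for every $x\in\omega_i^1$. Since $I_h(\chi_iz)=I_h(\chi_iI_h(\eta_iz))$, part (b) gives

$$\|I_h(\chi_iz)\|_\chi\le\|I_h(\eta_iz)\|\le C\|z\|_{H^1(\omega_i^2)}\le C\big(\|z\|_{L^1(\Omega_i)}+\|G\|_{L^2(\omega_i^1)}\big). \tag{3.3}$$

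The quadratic rate requires a pointwise gradient bound. We obtain it by a Campanato iteration stopped at the mesh scale, in the manner of [2, 10].

**Lemma 3.3.** *Let $D$ be convex. Let $a$ and $\bar a$ be elliptic, with $\bar a\in C^{0,\alpha}(\overline D)$ and $\|a-\bar a\|_\infty\le Mh^\alpha$. Fix $R>0$, and let $x\in D$ be interior to an element. Suppose that $v\in X_h$ vanishes on $B_R(x)\cap\partial D$ and that*
$$\int_D(a\nabla v-G)\cdot\nabla\varphi=\int_D\phi\varphi$$
*for all $\varphi\in V(D)$ supported in $B_R(x)$. Then, for small $h$,*
$$|\nabla v(x)|\le C\big(\|v\|_{L^2(D\cap B_R(x))}+\Theta\big),\qquad\Theta=\|\phi\|_\infty+|\log h|\,\|G\|_\infty.$$
*The constant and the threshold on $h$ also depend on $R$, $M$ and the Hölder data of $\bar a$.*

*Proof.* **Approximation.** Consider balls centered at $x_0\in\overline D$, with $B_r\subset B_R(x)$ and $16h\le r\le1$. Put

$$a_0=\bar a(x_0),\qquad\kappa(r)=r^\alpha+h/r,\qquad g(r)=\|G\|_\infty+r\|\phi\|_\infty.$$

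Integrating $\phi$ in one coordinate, we absorb it into $G$, which then satisfies $|G|\le g(r)$ on $B_r$. We claim that there is an $a_0$-harmonic function $y\in H^1(D\cap B_{r/4})$, vanishing on $\partial D\cap B_{r/4}$, with

$$r^{-1}[v-y]_{r/4}\le C\big(\kappa(r)\,r^{-1}[v]_r+g(r)\big). \tag{3.4}$$

Let $U=D\cap B_{r/2}$, and take a smooth cutoff $\eta$ supported in $B_{3r/8}$ and equal to one on $B_{r/4}$. Define $\rho\in H_0^1(U)$ by

$$\int a_0\nabla\rho\cdot\nabla\zeta=\int a_0\nabla v\cdot\nabla(\eta\zeta)\qquad\forall\zeta\in H_0^1(U),$$

and set $y=v-\rho$. Let $\psi\in H_0^1(U)$ solve $-\nabla\cdot(a_0^T\nabla\psi)=\rho$. Since $U$ is convex, $\|D^2\psi\|_{L^2}\le C\|\rho\|_{L^2}$, with $C$ depending only on $d,\lambda,\Lambda$ [14, Chapter 3]. The Scott–Zhang interpolant [23] $\varphi\in V(D)$ of $\eta\psi$ is supported in $B_{r/2}$ and satisfies

$$\|\nabla(\eta\psi-\varphi)\|_{L^2}\le Ch\|\rho\|_{L^2},\qquad\|\nabla\varphi\|_{L^2}\le Cr\|\rho\|_{L^2}.$$

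Moreover,

$$\|\rho\|_{L^2}^2=\int a_0\nabla v\cdot\nabla(\eta\psi-\varphi)+\int\big((a_0-a)\nabla v+G\big)\cdot\nabla\varphi.$$

Together with Lemma 3.2(a), this proves (3.4).

**One reduction of the radius.** We treat two situations. If $B_r\subset D$, let $b\in\mathbb R^d$ and set

$$E(r,b)=\min_{c\in\mathbb R}\,r^{-1}[v-c-b\cdot(\cdot-x_0)]_r.$$

If $x_0\in\partial D$, choose a unit vector $n$ such that $\ell=n\cdot(\cdot-x_0)$ is positive in $D$. Let $b\ge0$ and set

$$E(r,b)=r^{-1}[(|v|-b\ell)_+]_r.$$

Write $E=E(r,b)$ and $\Delta=\kappa(r)(E+|b|)+g(r)$. We show that, for a fixed $\tau\in(0,1/8)$, there is a $b'$ of the same type as $b$ with

$$E(\tau r,b')\le\tfrac12E+C\Delta,\qquad|b'-b|\le C(E+\Delta). \tag{3.5}$$

In the interior situation, apply (3.4) to $v-c$ with the optimal $c$, and take $b'=\nabla y(x_0)$. Interior derivative estimates for $y-b\cdot(\cdot-x_0)$ give the bound on $b'-b$, and

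$$E(\tau r,b')\le C\tau(E+\Delta)+C\tau^{-1-d/2}\Delta. \tag{3.6}$$

At the boundary, $(|y|-b\ell)_+$ is a subsolution vanishing on $\partial D\cap B_{r/4}$. Put $t=r/8$. By local boundedness of subsolutions [13, Theorem 8.25] and (3.4), its supremum $S$ over $D\cap B_t$ is at most $Cr(E+\Delta)$. With $\gamma=\operatorname{tr}a_0/(a_0n\cdot n)$, the polynomial

$$S\Big(\frac{|\cdot-x_0|^2}{t^2}+\gamma\frac\ell t-\gamma\frac{\ell^2}{t^2}\Big)$$

is $a_0$-harmonic. It is nonnegative in $D\cap B_t$ and at least $S$ on $D\cap\partial B_t$. The comparison principle therefore gives

$$|y|\le b'\ell+S|\cdot-x_0|^2/t^2\quad\text{in }D\cap B_t,\qquad b'=b+\gamma S/t.$$

This implies (3.6) and the bound on $b'-b$. In both situations a small $\tau$ gives (3.5).

**Iteration.** Let $r\le r_*$. Starting from $b_0=0$, apply (3.5) along the radii $r_k=\tau^kr\ge k_*h$, where $k_*\ge16$. Let $\Sigma$ be the maximum of $E(r_k,b_k)+|b_k|$. Summing both inequalities in (3.5) gives

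$$\Sigma\le Cr^{-1}[v]_r+C(r_*^\alpha+k_*^{-1})\Sigma+C\Theta.$$

Fix $r_*\le R/2$ small and $k_*$ large, so that the middle term is absorbed. For $k_*h\le t\le r\le r_*$ we obtain

$$\left.\begin{array}{ll}\min_c t^{-1}[v-c]_t&\text{if }B_r\subset D\\[2pt] t^{-1}[v]_t&\text{if }x_0\in\partial D\end{array}\right\}\le C\big(r^{-1}[v]_r+\Theta\big). \tag{3.7}$$

Assume $k_*h\le r_*/4$, and let $t_x=\operatorname{dist}(x,\partial D)$. If $t_x\ge r_*/4$, use the interior bound at $x$ from radius $r_*/4$ down to $k_*h$. Otherwise, use the boundary bound at a nearest boundary point, from radius $r_*$ down to $2\max(t_x,k_*h)$. If $t_x\ge k_*h$, continue with the interior bound at $x$ from $t_x$ down to $k_*h$. In each case the inverse inequality on the element containing $x$ finishes the proof. $\square$

The next lemma allows us to apply this estimate to $a^*:=A(\cdot,\nabla u^*)$.

**Lemma 3.4.** *Under (R), $\|\nabla(u^*-\bar u)\|_\infty+\|a^*-\bar a\|_\infty\le Ch^{\alpha/2}$.*

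*Proof.* For $v\in V$, put

$$\mathcal R(v)=q(\cdot,\nabla v)-q(\cdot,\nabla\bar u)-\bar a\nabla(v-\bar u),$$

so that $|\mathcal R(v)|\le\frac L2|\nabla(v-\bar u)|^2$. Define $\mathcal Sv\in V$ by

$$\int_\Omega\big(\bar a\nabla(\mathcal Sv-\bar u)+\mathcal R(v)\big)\cdot\nabla\varphi=0\qquad\forall\varphi\in V.$$

Suppose that $\|\nabla(v-I_h\bar u)\|_\infty\le h^{\alpha/2}$. Then $\mathcal Sv-I_h\bar u$ solves (3.1) with coefficient $\bar a$ and $\|G\|_\infty\le Ch^\alpha$. Lemma 3.3 and the energy estimate give

$$\|\nabla(\mathcal Sv-I_h\bar u)\|_\infty\le C|\log h|\,h^\alpha\le h^{\alpha/2}.$$

By Brouwer's theorem, $\mathcal S$ has a fixed point in this set. That point is a root of $F$, hence equals $u^*$. The bound on $a^*$ follows from (2.1). $\square$

### 3.2. The linear Schwarz operator

Away from the solution, each subdomain carries its own rough coefficient, and no discrete maximum principle is available. We recover a maximum principle in the limit $h\to0$ by a div-curl argument [20]. We then use it in the spirit of Lions' analysis of the Schwarz method [17].

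**Proposition 3.5.** *For $h\le h_0$ and every family $\mathbf a$ of elliptic fields,*
$$\|v\|_\chi\le C\|(I-T[\mathbf a])v\|_\chi\qquad\forall v\in V.$$

*Proof.* Suppose the claim fails. Then there are meshes with $h_n\to0$, admissible weights, families $\mathbf a^n$ and functions $v^n$ with

$$\|v^n\|_\chi=1,\qquad\|v^n-T[\mathbf a^n]v^n\|_\chi\to0.$$

Let $y_i^n=H_i[a_i^n]v^n$. By Lemma 3.1 and (3.2), these functions are bounded in $W^{1,p}(\Omega_i)$ for every $p<2$. By Lemma 3.2(b), they are bounded in $H^1(\omega_i^2)$ and in $H^1_{\rm loc}(\Omega_i)$. Along a subsequence they converge weakly in these spaces to functions $y_i$. The convergence is strong in $L^1(\Omega_i)$ and for the traces in $L^1(\partial\Omega_i)$.

It suffices to prove that every $y_i$ is zero. Indeed, (3.3) then gives $\|T[\mathbf a^n]v^n\|_\chi\to0$, a contradiction.

**The limits solve elliptic equations.** Drop the index $i$. We may assume that $\sigma^n=a^n\nabla y^n$ converges weakly in $L^2_{\rm loc}$ to some $\sigma$. Let $\eta\in C_c^\infty(\Omega_i)$. Testing with $I_h\eta$ shows that $\nabla\cdot\sigma=0$.

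Since $y^n$ is piecewise affine, $\|\nabla(\eta y^n-I_h(\eta y^n))\|_{L^2}\le C_\eta h_n$. Testing with $I_h(\eta y^n)$ therefore gives

$$\int\eta\,\sigma^n\cdot\nabla y^n\longrightarrow-\int y\,\sigma\cdot\nabla\eta=\int\eta\,\sigma\cdot\nabla y.$$

Take $\eta\ge0$. By weak lower semicontinuity, we have almost everywhere

$$\sigma\cdot\nabla y\ge\lambda|\nabla y|^2,\qquad\sigma\cdot\nabla y\ge\lambda\Lambda^{-2}|\sigma|^2.$$

Where $\nabla y\ne0$, put $\nu=\nabla y/|\nabla y|$ and

$$a=\frac{\sigma\otimes\sigma}{\sigma\cdot\nabla y}+I-\nu\otimes\nu.$$

Elsewhere put $a=I$. Then $a$ is symmetric and $a\nabla y=\sigma$. This matrix is positive definite and depends continuously on $(\nu,\sigma/|\nabla y|)$, which ranges in a compact set. It is thus bounded and uniformly positive, and $\nabla\cdot(a\nabla y)=0$.

Weak solutions of such equations obey the strong maximum principle. They are continuous in the interior and up to Lipschitz boundary portions on which they vanish [13, Theorems 8.19, 8.22 and 8.29]. In particular, each $\eta_jy_j$, extended by zero, is continuous on $\overline\Omega$ and vanishes on $\partial\Omega$.

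**The traces.** Set $\mu=\max_j|\eta_jy_j|$ and $M=\max_{\overline\Omega}\mu$. We can write

$$v^n=\sum_jI_h(\chi_jv_j^n),\qquad v_j^n=I_h(\eta_jy_j^n)+g_j^n,\qquad\|g_j^n\|\to0.$$

By (W1), $|v^n|\le\mu^n:=I_h\max_j|v_j^n|$ at the nodes, and hence everywhere. The functions $\mu^n$ are bounded in $H^1(\Omega)$ and converge to $\mu$ in $L^2$. Their traces therefore converge too. Since $y_i^n=v^n$ on $\partial\Omega_i$, we conclude that

$$|y_i|\le\mu\le M\quad\text{a.e. on }\partial\Omega_i. \tag{3.8}$$

**The maximum principle.** The function $z=(\pm y_i-M)_+$ is a subsolution and belongs to $W_0^{1,p}(\Omega_i)$ for all $p<2$. Let $\psi\in H_0^1(\Omega_i)$ solve $-\nabla\cdot(a\nabla\psi)=1$, so that $\psi\ge0$. By Meyers' estimate, $\psi\in W_0^{1,p'}(\Omega_i)$ for some $p<2$. (The proof of Lemma 3.2(c) gives this on Lipschitz domains, with the usual Caccioppoli inequality.) By density,

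$$\int z=\int a\nabla z\cdot\nabla\psi\le0.$$

Thus $|y_i|\le M$ in $\Omega_i$ for every $i$.

Assume $M>0$, and let $J$ be the set of indices $j$ with $|y_j|\equiv M$. For $j\notin J$, the strong maximum principle gives $|y_j|<M$ in $\Omega_j$. Since $\mu$ attains the value $M$, the set $J$ is nonempty.

Choose a boundary point $x$ of $\bigcup_{j\in J}\Omega_j$. It lies on $\partial\Omega_i$ for some $i\in J$, and in no $\Omega_j$ with $j\in J$. Hence $(\eta_jy_j)(x)=0$ for $j\in J$, and $\mu(x)<M$. By continuity, (3.8) fails for $y_i$ near $x$. Therefore $M=0$, and all the $y_i$ vanish. $\square$

We now compare an arbitrary coefficient with $a^*$. Put $m=p_0'$ in general and $m=\infty$ under (R), so that $m'=p_0$ and $m'=1$ respectively.

**Proposition 3.6.** *Let $p_0\le p\le2$ and $1/s=1/m'-1/p$. For every elliptic $a$ and every $v\in V$,*
$$\big\|I_h\big(\chi_i(H_i[a]-H_i[a^*])v\big)\big\|_\chi\le C\,\|a-a^*\|_{L^s(\Omega_i)}\,|v|_p,$$
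*with $C$ independent of $p$.*

*Proof.* Let $y=H_i[a^*]v$ and $z=H_i[a]v-y\in V_i$. For all $\varphi\in V_i$,

$$\int a^*\nabla z\cdot\nabla\varphi=\int(a^*-a)\nabla H_i[a]v\cdot\nabla\varphi, \tag{3.9}$$

$$\int a\nabla z\cdot\nabla\varphi=\int(a^*-a)\nabla y\cdot\nabla\varphi. \tag{3.10}$$

Define $\psi\in V_i$ by $\int a^*\nabla\varphi\cdot\nabla\psi=\int\operatorname{sign}(z)\varphi$ for all $\varphi\in V_i$. We claim that

$$\|\nabla\psi\|_{L^m(\Omega_i)}\le C,\qquad\|\nabla y\|_{L^m(\omega_i^1)}\le C|v|_p. \tag{3.11}$$

For $m=p_0'$, the first bound is Lemma 3.2(c), since $\operatorname{sign}(z)$ is the divergence of a bounded field. The second follows from Lemma 3.2(b) and (3.2). Under (R), Lemma 3.4 shows that $a^*$ and its transpose satisfy the hypothesis of Lemma 3.3 with exponent $\alpha/2$. Applying that lemma with $G=0$ and $R=\delta/2$ upgrades both bounds to $m=\infty$.

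Take $\varphi=\psi$ in (3.9). Since $1/s+1/p+1/m=1$, Hölder's inequality and (3.2) give

$$\|z\|_{L^1(\Omega_i)}\le C\|a-a^*\|_{L^s(\Omega_i)}|v|_p.$$

Since $1/s+1/m\le1/2$, the second bound in (3.11) gives

$$\|(a^*-a)\nabla y\|_{L^2(\omega_i^1)}\le C\|a-a^*\|_{L^s(\Omega_i)}|v|_p.$$

It remains to apply (3.3) to equation (3.10). $\square$

### 3.3. Convergence of RASPEN

The two propositions give our main result. No closeness of $u$ to $u^*$ is required.

**Theorem 3.7.** *Assume (2.1), (W1) and (W2). There are $h_0,\beta>0$ and $p_0\in(1,2)$, independent of $h$, such that the following holds for $h\le h_0$.*

*(i) The point $u^*$ is the only root of $\mathcal F$. For every $u\in V$, the Jacobian $d\mathcal F(u)$ is invertible, and its inverse has norm at most $\beta$ with respect to $\|\cdot\|_\chi$.*

*(ii) For every $u\in V$ and $p\in[p_0,2]$,*
$$\|\Phi(u)-u^*\|_\chi\le\beta\,|u-u^*|_p^{\,p/p_0}.$$

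*(iii) If (R) holds, then for every $u\in V$ and $p\in[p_0,2]$,*
$$\|\Phi(u)-u^*\|_\chi\le\beta\,|u-u^*|_p^{\,p}.$$
*In particular,*
$$\|\Phi(u)-u^*\|_\chi\le\beta\,\|\Pi_g(u-u^*)\|^2\qquad\forall u\in V. \tag{3.12}$$

*For uniformly Lipschitz weights, $\|\cdot\|_\chi$ may be replaced throughout by the $H^1(\Omega)$ norm.*

*Proof.* Part (i) follows from (2.3) and Proposition 3.5.

Let $s$ be as in Proposition 3.6, so that $s\ge2\ge p$. By (2.1),

$$|a_i-a^*|+|\hat a_i-a^*|\le C\min(1,|\nabla e_i|).$$

Since $e_i=H_i[\hat a_i]e$, estimate (3.2) gives $\|\nabla e_i\|_{L^p(\Omega_i)}\le C|e|_p$. Using $\min(1,t)^s\le t^p$ when $s$ is finite, we obtain

$$\|a_i-a^*\|_{L^s(\Omega_i)}+\|\hat a_i-a^*\|_{L^s(\Omega_i)}\le C|e|_p^{\,p/s}.$$

For $s=\infty$ the same bound holds, with exponent zero.

Add and subtract $H_i[a^*]e$ in each term on the right of (2.4). Propositions 3.5 and 3.6 yield

$$\|\Phi(u)-u^*\|_\chi\le C|e|_p^{\,1+p/s}=C|e|_p^{\,p/m'}.$$

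This is (ii) when $m'=p_0$ and (iii) when $m'=1$. $\square$

**Remark 1.** The ghost space of [11] is defined algebraically and may be smaller than the range of our $\Pi_g$. By [11, Theorem 3.4], the identity $\Phi(u)=\Phi(u^*+\Pi_g(u-u^*))$ holds for their projection as well. Hence (3.12) is valid with either definition.

The exponents $p<2$ allow us to iterate the theorem when Boolean weights produce jumps on the skeleton.

**Corollary 3.8.** *Let $u^{(k+1)}=\Phi(u^{(k)})$ and $\varepsilon_k=\|u^{(k)}-u^*\|_\chi$. There are $r_0,\theta>0$, independent of $h\le h_0$, such that $\|\Pi_g(u^{(0)}-u^*)\|\le r_0$ implies*
$$\varepsilon_k\le2^{-(1+\theta)^k}\qquad\forall k\ge1.$$
*Under (R) one may take $\theta=1$, and, until the solution is reached,*
$$\varepsilon_{k+1}\le C\varepsilon_k^2\log^2(1/\varepsilon_k)\qquad\forall k\ge1.$$
*The logarithm is absent if $Z=\emptyset$.*

*Proof.* Replacing $u^{(0)}$ by $u^*+\Pi_g(u^{(0)}-u^*)$ leaves the later iterates unchanged. We may therefore assume $\varepsilon_0\le r_0$.

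Take $p=(p_0+2)/2$ and $1+\theta=p/p_0$. Theorem 3.7(ii) and Lemma 3.1 give $\varepsilon_{k+1}\le C\varepsilon_k^{1+\theta}$ with $C\ge1$. The first claim follows if $C^{1/\theta}r_0\le1/2$. Under (R) with $Z=\emptyset$, the same argument applies with $p=2$ and $\theta=1$.

Under (R) in general, take $p=2-1/\log(1/\varepsilon_k)$. For small $\varepsilon_k$ this lies in $[p_0,2)$, and

$$\varepsilon_{k+1}\le\beta\big(C\varepsilon_k\log(1/\varepsilon_k)\big)^p\le C_1\varepsilon_k^2\log^2(1/\varepsilon_k),\qquad C_1\ge1.$$

The function $\vartheta(t)=4C_1t\log^2(1/t)$ increases on $(0,\exp(-2))$. Choose $r_0$ in this interval, small enough for the above choice of $p$, with $\vartheta(r_0)\le1/2$.

For $t\le r_0$, the number $\bar t=C_1t^2\log^2(1/t)$ lies in $[t^2,t]$. Hence $\vartheta(\bar t)\le\vartheta(t)^2$. By induction, $\varepsilon_k\le\vartheta(\varepsilon_k)\le2^{-2^k}$. $\square$

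### 3.4. Substructuring and inexact local solves

SRASPEN has the same skeleton iterates as RASPEN [8]. With the volume update of [11, Proposition 3.10] it has the same full iterates. Corollary 3.8 therefore applies to that variant.

The estimate is also stable under errors in the local solves.

**Proposition 3.9.** *Assume (R) and $h\le h_0$. Let $\tilde w_i\in u+V_i$ satisfy $\|\tilde w_i-w_i\|\le\epsilon\le1$. Let $\tilde u$ be the RASPEN step computed with $\tilde w_i$ in place of $w_i$, both in the residual and in the Jacobian. Then*
$$\|\tilde u-u^*\|_\chi\le C\big(|u-u^*|_p^p+\epsilon\big),\qquad p_0\le p\le2.$$

*Proof.* With $\tilde a_i=A(\cdot,\nabla\tilde w_i)$, identity (2.4) becomes

$$(I-T[\tilde{\mathbf a}])(\tilde u-u^*)=(T[\hat{\mathbf a}]-T[\tilde{\mathbf a}])e+\sum_iI_h(\chi_i(\tilde w_i-w_i)).$$

The last sum has norm at most $\epsilon$. Moreover, $\|\tilde a_i-a_i\|_{L^{p'}}\le C\epsilon^{2/p'}$. The proof of Theorem 3.7 thus produces one further term, $C\epsilon^{2/p'}|e|_p$. By Young's inequality it is at most $C(\epsilon^2+|e|_p^p)$. $\square$

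The local problems consequently need not be solved by Newton's method. One may use Zarantonello's iteration, which is the Laplace-preconditioned residual iteration with step $\lambda/\Lambda^2$. It contracts in the $H^1$ seminorm with factor $(1-\lambda^2/\Lambda^2)^{1/2}$ from any starting point and on any mesh.

## 4. Comparison with Newton's Method

Let $\Psi(u)=u-dF(u)^{-1}F(u)$ be the unpreconditioned Newton map. Its best asymptotic quadratic constant is

$$\beta'=\limsup_{u\to u^*}\frac{\|\Psi(u)-u^*\|}{\|u-u^*\|^2}.$$

The following statement quantifies the familiar norm gap for gradient nonlinearities.

**Proposition 4.1.** *For all $u\in V$ we have $\|\Psi(u)-u^*\|\le Ch^{-d/2}\|u-u^*\|^2$. Assume in addition (R). Suppose that, for some $x_0\in\Omega$, the derivative $\partial_\xi^2q$ is continuous near $(x_0,\nabla\bar u(x_0))$ and has a nonzero value $Q$ there. Then $\beta'\ge ch^{-d/2}$ for small $h$, where $c>0$ and the threshold on $h$ depend on $q$ and $\bar u$.*

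*Proof.* For $\varphi\in V$,

$$\int A(x,\nabla u)\nabla(\Psi(u)-u^*)\cdot\nabla\varphi=\int\big(A(x,\nabla u)\nabla e-q(x,\nabla u)+q(x,\nabla u^*)\big)\cdot\nabla\varphi. \tag{4.1}$$

The bracket on the right is bounded by $\frac L2|\nabla e|^2$. The upper bound follows from the inverse inequality $\|\nabla e\|_\infty\le Ch^{-d/2}\|e\|$.

For the lower bound, write $Q_{jkl}=\partial_{\xi_k}\partial_{\xi_l}q_j$. For smooth $v$,

$$\nabla\cdot Q[\nabla v,\nabla v]=2\sum_{j,k,l}Q_{jkl}\,\partial_j\partial_kv\,\partial_lv.$$

If this vanished for all $v\in C_c^\infty(B_1)$, then $Q$ would be antisymmetric in its first two indices. It is symmetric in its last two, so it would be zero. Hence there are $v,\varphi\in C_c^\infty(B_1)$ with

$$J=\int Q[\nabla v,\nabla v]\cdot\nabla\varphi\ne0.$$

Let $t=\kappa h$ with $\kappa\ge1$. Put $v_h=I_h\big(t\,v((\cdot-x_0)/t)\big)$, and define $\varphi_h$ likewise. Both functions are supported in $B_{2t}(x_0)$. Interpolation estimates and Lemma 3.4 give, as $h\to0$,

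$$t^{-d}\int\partial_\xi^2q(x,\nabla u^*)[\nabla v_h,\nabla v_h]\cdot\nabla\varphi_h=J+O(1/\kappa)+o(1).$$

Fix $\kappa$ large. Take $u=u^*+\epsilon v_h$ and test (4.1) with $\varphi_h$. As $\epsilon\to0$, Taylor's formula shows that the right-hand side has modulus at least $c\epsilon^2t^d$. The left-hand side is at most

$$Ct^{d/2}\|\nabla(\Psi(u)-u^*)\|_{L^2(B_{2t}(x_0))}.$$

Since $\|e\|^2\le C\epsilon^2t^d$, the result follows. $\square$

The lower bound involves only a small ball around $x_0$. It therefore also holds in the norm $\|\cdot\|_\chi$ if the weights are uniformly Lipschitz near $x_0$. For Cartesian Boolean weights this can be arranged by moving $x_0$ slightly.

The upper bound gives Newton's method a convergence radius of at least $ch^{d/2}$. This order cannot be improved within our class.

**Proposition 4.2.** *There is a smooth flux $q(\xi)$ satisfying (2.1), depending only on $c_0$ and $d$, with the following property. For $f=0$, on every mesh with an interior node, Newton's method has a cycle of period two at distance at most $Ch^{d/2}$ from $u^*=0$.*

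*Proof.* Choose a smooth odd function $\varrho$ with $\varrho'>0$, with $\varrho''$ compactly supported, and with $\varrho(t)=\sqrt t$ on $[1,1/c_0]$. The flux $q(\xi)=\varrho(|\xi|)\xi/|\xi|$ satisfies (2.1). Moreover, $A(\xi)\xi=\frac12q(\xi)$ when $\xi=0$ or $1\le|\xi|\le1/c_0$.

Let $u$ be $h$ times the hat function of an interior node. On every element its gradient satisfies one of these two conditions. Hence $dF(u)(2u)=F(u)$ and $\Psi(u)=-u$. By oddness, $\Psi(-u)=u$. Finally, $\|u\|\le Ch^{d/2}$. $\square$

**Discussion:** Under the hypotheses of Proposition 4.1 we have $\beta/\beta'=O(h^{d/2})$. On fine meshes, preconditioning therefore improves the quadratic constant itself, in addition to the gain from restricting the error to the skeleton found in [11]. In the example of Proposition 4.2, Newton's method fails from initial guesses whose error tends to zero with $h$, while RASPEN converges from a fixed ball. These are worst-case statements in the energy norm. They do not say that Newton's method is slow from a smooth initial guess.

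## 5. Conclusion

For strongly monotone scalar problems and a fixed admissible decomposition, RASPEN has a convergence radius in the energy norm that does not shrink under quasi-uniform refinement. Under the regularity assumption (R), the quadratic skeleton estimate of [11] holds at every point of the finite element space with a mesh-independent constant.

The result has several limits. The one-step estimate is global, but convergence is proved only from a ball. Proposition 3.5 relies on compactness, so the dependence of $\beta$ and $h_0$ on the overlap and on the number of subdomains is not quantified. Overlaps consisting of a fixed number of mesh layers are not covered. Neither are degenerate fluxes or coefficients depending on $u$, which excludes the two test problems of [11] as posed there. We also do not know whether convexity is necessary for the exponent two, or whether the logarithm at cross points can be removed.
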